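# The Size and Complexity of the Optimal Set of a Markov Decision Process under the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Troffaes proposed to learn and control a finite Markov decision process through the imprecise Dirichlet model, calling every undominated control law optimal. We study how large this optimal set can be and how hard it is to find. Gains are bounded by one and may depend on time, $N$ is the horizon, and $d$ is the number of free transition probabilities.

First, fix the states, the controls and the prior model. Then $\exp(O(\log^{d+1}N))$ laws cover the optimal set to within $1/N$, and dynamic programming finds a cover in comparable time. Some gains require $\exp(\Omega((\log N/\log\log N)^d))$ laws. If the set of transition probabilities is not updated, a stationary gain already requires $2^{\Omega(\sqrt N)}$ laws.

Second, let the system be part of the input. Deciding whether a given control starts an optimal law is then $\mathrm{NEXP}^{\mathrm{NP}}$-complete for every fixed rational prior strength. Hardness holds with two controls, tolerance $1/N$, and lower prior transition probability $1/N$ or $0$.

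## 1 Introduction

Unknown transition probabilities can be given a prior and learned [11], or merely confined to a set [9, 15]. Troffaes [17] joined these approaches by means of the imprecise Dirichlet model [19]. A control law is discarded when another law has a higher expected gain under every prior in the model. Building on [6], he showed that the remaining laws obey the principle of optimality, so that dynamic programming can find them all.

Two questions are left at the end of [17]. The first concerns size. It is suggested there that learning makes the optimal set stabilise as the horizon grows, in contrast with methods that do not learn. The second concerns time. An exponential running time is said to be unavoidable, and this is attributed to learning. Neither claim is proved.

We show that learning does compress the optimal set. For a fixed system and tolerance $1/N$, the number of laws needed to represent the set drops from exponential in a power of $N$ to quasi-polynomial. In the worst case it does not drop to polynomial: our upper and lower bounds differ by little more than one logarithmic factor in the exponent.

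We then show that finding the optimal first controls is complete for the second level of the exponential hierarchy. Exponential time is therefore necessary unconditionally, and it is insufficient unless $\mathrm{EXP}=\mathrm{NEXP}^{\mathrm{NP}}$. The difficulty comes from imprecision, since a single prior can be handled in polynomial space. The reduction uses time-dependent gains and a small lower prior probability. It uses no data, no known transitions, and no constraints linking different rows of the transition matrix.

The closest complexity results concern worst-case criteria. Resolute choice in explicit decision trees with several priors is intractable [8]. Finite-horizon control against an explicit list of models is PSPACE-complete, even under partial observation [4, 5]. Discounted robust control is P-complete when rows vary independently and undecidable when they are coupled across states [16]. Minimax regret over memoryless deterministic laws is $\Sigma_2^p$-complete in acyclic models with independent rows [7]. We know of no earlier classification for maximality with Dirichlet learning.

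Our covers are the approximate Pareto sets of [13]; see [18] for approximate choice with imprecise probabilities. The general bound of [13] is exponential in the number of objectives, and here every prior is an objective. Rounding in vector-valued dynamic programming is a known device [10], as is the use of agents who cannot communicate to obtain exponential lower bounds [1, 3]. What we add is that Dirichlet learning leaves only polylogarithmically many effective objectives, and that an act-independent parameter lets a single, fully informed controller imitate such agents.

Section 2 fixes the model. Section 3 gives the algorithm, and Section 4 gives the lower bounds on size. Section 5 shows how a system can simulate teams of agents. Section 6 derives the complexity results, and Section 7 concludes.

## 2 Control Laws, Margins and Covers

Let $\mathcal X$ be a set of $r\ge2$ states and $\mathcal U$ a finite set of at least two controls. A transition from $x$ to $y$ under control $u$ at time $q\in\{0,\dots,N-1\}$ yields the gain $g_q(x,u,y)\in[-1,1]$. A terminal gain can be absorbed in $g_{N-1}$. Different initial states give separate problems, so we fix one, $x_0$. A *control law* $\pi$ assigns a control to each state sequence $x_0\dots x_q$ with $q<N$. We write $\Pi^u$ for the set of laws with first control $u$.

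The *table* $n$ of a history lists the numbers $n^u_{xy}$ of transitions from $x$ to $y$ under $u$. Put $n^u_x=\sum_y n^u_{xy}$, and let $e^u_{xy}$ be the table of a single transition. The next state has distribution

$$P_\theta(y\mid n,x,u)=\frac{s\theta^u_{xy}+n^u_{xy}}{s+n^u_x}.\tag{1}$$

The prior strength $s>0$ is a fixed rational number. The act-independent parameter $\theta$ ranges over

$$T=\Big\{\theta:\ \theta^u_{xy}\ge\varepsilon,\ \textstyle\sum_y\theta^u_{xy}=1\Big\},\qquad 0\le\varepsilon<1/r,$$

which has dimension $d=|\mathcal U|\,r(r-1)$. The strict inequalities of [17] give the same lower previsions. We also allow $s=\infty$, in which case (1) is $\theta^u_{xy}$. This is the set-based model: laws still see the history, but the transition probabilities are not updated.

For finite $s$, (1) amounts to drawing a transition matrix once, with independent Dirichlet rows of parameters $s\theta^u_x$. A history that is compatible with the law and has table $n$ has probability

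$$w_\theta(n)=\prod_{x,u}\frac{\prod_y(s\theta^u_{xy})_{n^u_{xy}}}{(s)_{n^u_x}},\qquad (a)_l=a(a+1)\cdots(a+l-1).\tag{2}$$

For $s=\infty$ this is $\prod(\theta^u_{xy})^{n^u_{xy}}$. In either case, the expected total gain $V_\theta(\pi)$ is a polynomial in $\theta$ of degree at most $N$.

**Definition 1.** A law $\rho$ *dominates* $\pi$ if $\min_{\theta\in T}(V_\theta(\rho)-V_\theta(\pi))>0$. A law is *optimal* if no law dominates it. A control $u$ is *optimal* if $\Pi^u$ contains an optimal law. The *margin* of $u$ is

$$\Delta(u)=\max_{\pi\in\Pi^u}\ \min_{\rho\notin\Pi^u}\ \max_{\theta\in T}\ \big(V_\theta(\pi)-V_\theta(\rho)\big).$$

This is the order of [17]. It is transitive and there are finitely many laws, so every non-optimal law is dominated by an optimal one. It follows that $u$ is optimal if and only if $\Delta(u)\ge0$.

Counting optimal laws literally is not informative. Take $r\ge3$, the gain $I_{y=1}$ for some state $1$, and the uniform $\theta$. Every maximiser of $V_\theta$ is optimal. All controls tie when a state is first visited at time $N-1$, so there are at least $2^{(r-1)^{N-2}}$ optimal laws. We therefore count up to a tolerance.

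**Definition 2.** A law $\rho$ *$\delta$-covers* $\pi$ if $V_\theta(\rho)\ge V_\theta(\pi)-\delta$ for all $\theta\in T$. A *$\delta$-cover* is a set of laws such that every law is $\delta$-covered by one of them. Its least possible size is $M(\delta)$.

A smallest cover can always be chosen inside the optimal set, and it is enough to cover that set. Thus $M(\delta)$ measures the size of the optimal set at resolution $\delta$.

## 3 Dynamic Programming with a Tolerance

The weight of $\theta$ in (1) decays like $1/n^u_x$. As a result, $V_\theta$ is close to a polynomial whose degree is only logarithmic in $N$.

**Theorem 1 (Compression by Learning).** *Fix $\mathcal X$, $\mathcal U$ and $s<\infty$. There is a constant $C$ such that, for all $N\ge2$, $0<\delta\le1$, all $\varepsilon$ and all gains,*

$$M(\delta)\le\exp\big(C\log^{d+1}(N/\delta)\big).$$

*For rational data, one can compute a $\delta$-cover, and every margin to within $\delta$, in time at most this bound times a polynomial in the input length.*

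*Proof.* Label the states $0,\dots,r-1$ and use the $d$ coordinates $\theta^u_{xy}$ with $y\ne0$. For a polynomial $f=\sum_a f_a\theta^a$ in these coordinates, put $\|f\|=\sum_a|f_a|2^{|a|}$. This norm is submultiplicative, and (1) gives

$$\sum_y\|P_\theta(y\mid n,x,u)\|\le\frac{4rs+n^u_x}{s+n^u_x}.\tag{3}$$

Define

$$B(n)=\prod_{x,u}\ \prod_{l=n^u_x}^{N-1}\frac{4rs+l}{s+l}.$$

Then $1\le B(n)\le B:=B(0)=N^{O(1)}$, because $\sum_{l<N}1/(s+l)=O(\log N)$. Put

$$\eta=\frac{\delta}{4N},\qquad k=\lceil\log_2(2NB/\eta)\rceil,\qquad \gamma=\frac{\eta}{2(k+1)^d}.$$

Let $[f]$ be obtained from $f$ by deleting the monomials of degree above $k$ and rounding the other coefficients towards zero to multiples of $\gamma$. Then $\|[f]\|\le\|f\|$. If $\|f\|\le NB$, then on $T$

$$|f-[f]|\le NB2^{-k}+\gamma(k+1)^d\le\eta.\tag{4}$$

For a table $n$ with $q$ transitions, define sets of polynomials by backward recursion. Put $S(n,x)=\{0\}$ if $q=N$. Otherwise put $S(n,x)=\bigcup_uS^u(n,x)$, where

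$$S^u(n,x)=\Big\{\Big[\sum_yP_\theta(y\mid n,x,u)\big(g_q(x,u,y)+f_y\big)\Big]:\ f_y\in S(n+e^u_{xy},y)\Big\}.$$

With each element, store one choice of $u$ and $(f_y)$ that produces it. Following these pointers defines a continuation law.

By backward induction, each polynomial inside the brackets has norm at most $(N-q)B(n)$. Indeed, $\|g_q+f_y\|\le(N-q)B(n+e^u_{xy})$, and $B(n)/B(n+e^u_{xy})$ equals the right-hand side of (3). So (4) applies at every step, and

$$|S(n,x)|\le(2NB/\gamma+1)^{(k+1)^d}=\exp\big(O(\log^{d+1}(N/\delta))\big).$$

There are at most $(N+1)^{|\mathcal U|r^2}$ tables, and each step combines $r$ sets. The running time therefore has the stated form.

On $T$, the weights $P_\theta(y\mid n,x,u)$ are probabilities, so rounding errors only add up. Hence the value of every continuation law starting with $u$ is within $(N-q)\eta$ of an element of $S^u(n,x)$, uniformly on $T$. Likewise, each element is within $(N-q)\eta$ of the value of its own law. At the root these errors are at most $\delta/4$, so the laws stored there form a $\delta$-cover.

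Replacing laws by the sets $S^u(0,x_0)$ changes each margin by at most $\delta/2$. Finally, $\|f\|$ bounds the Lipschitz constant of $f$ on $T$. The maxima over $T$ can thus be evaluated to within $\delta/2$ on a grid of $(N/\delta)^{O(1)}$ points. ∎

## 4 How Large the Optimal Set Can Be

We first show that the exponent in Theorem 1 is nearly sharp for every choice of states and controls.

**Theorem 2 (Limits of Compression).** *Fix $\mathcal X$, $\mathcal U$, $\varepsilon$ and $s<\infty$. There is a $c>0$ such that, for every large $N$, some time-dependent gains give*

$$M(1/N)\ge\exp\big(c(\log N/\log\log N)^d\big).$$

*Proof.* Label the states $0,\dots,r-1$ so that the initial state is $1$, and label the controls $0,\dots,|\mathcal U|-1$. Use the same coordinates as above. Let $k$ be a large integer, let $K$ be a sufficiently large constant multiple of $k$, and put $L=|\mathcal U|K$.

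*The gains.* At a time $q<L$, the scheduled control $\lfloor q/K\rfloor$ gains $0$ and every other control gains $-1$. At time $L$, applying control $0$ in state $1$ gains $\frac12(I_{y=1}-1/r)$; we call this *betting*. All other gains are zero. Leaving the schedule never pays. By (1), the expected gain of the bet is

$$\frac{s(\theta^0_{11}-1/r)+(n^0_{11}-n^0_1/r)}{2(s+n^0_1)}.\tag{5}$$

Call a law *greedy* if it follows the schedule and, when in state $1$ at time $L$, bets if $n^0_{11}>n^0_1/r$ and does not bet if $n^0_{11}<n^0_1/r$. A greedy law maximises $V_\theta$ for every $\theta\in T$ with $\theta^0_{11}=1/r$, whatever it does at ties.

*Many ties.* Let $F$ consist of the $d-1$ triples $(x,u,y)$ with $y\neq0$, other than $(1,0,1)$. For $\nu\in\{0,\dots,k-1\}^F$, define a table $n(\nu)$ in four steps.

1. On $F$, put $n^u_{xy}=(r-1)(\nu^u_{xy}+rkI_{x=0})$.
2. For $x\ne0$, choose $n^u_{x0}$ so that $\sum_{y\ne x}n^u_{xy}=\sum_{y\ne x}n^u_{yx}$. It is a positive multiple of $r-1$.
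3. Put $n^0_{11}=\frac1{r-1}\sum_{y\ne1}n^0_{1y}$, so that $n^0_{11}=n^0_1/r$.
4. Choose $n^u_{00}$ so that control $u$ has $K$ transitions in all. Our choice of $K$ ensures $n^u_{00}\ge k$.

For each $u$, these counts form a connected directed multigraph with equal in- and out-degrees. It has a closed Eulerian walk from state $1$. With the loops at $0$ removed, the walk still visits $0$ at least $k+1$ times, so these loops can be reinserted in at least $2^k$ ways. Concatenating the walks gives at least $2^k$ scheduled histories with table $n(\nu)$. All of them end in a tie in state $1$.

For each vector $\lambda=(\lambda_\nu)$ with entries in $\{1,\dots,2^k\}$, let $\pi_\lambda$ be a greedy law that bets on exactly $\lambda_\nu$ of these histories for each $\nu$, and at no other tie. There are $2^{k^d}$ such vectors. By (5),

$$V_\theta(\pi_\lambda)-V_\theta(\pi_{\lambda'})=(\theta^0_{11}-1/r)\,Q(\theta),\qquad Q(\theta)=\sum_\nu\frac{s(\lambda_\nu-\lambda'_\nu)}{2(s+n^0_1(\nu))}\,w_\theta(n(\nu)).\tag{6}$$

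*The polynomial $Q$ is not too small.* Let $\lambda\ne\lambda'$, and let $\nu$ be componentwise minimal subject to $\lambda_\nu\ne\lambda'_\nu$. Evaluate $Q$ at the point $\theta^\dagger$, outside $T$, given by $\theta^0_{11}=1/r$ and $s\theta^u_{xy}=-n^u_{xy}(\nu)$ on $F$.

Every other $\nu'$ that occurs in (6) exceeds $\nu$ in some coordinate. Its term vanishes by (2), since $(-j)_l=0$ for integers $l>j\ge0$. In the remaining term, every $\theta^u_{x0}$ is at least $1/2$. So each linear factor in the numerator of (2) has modulus at least $\min(1,s/r)$, while each factor in the denominator is at most $s+L$. Hence $|Q(\theta^\dagger)|\ge k^{-O(k)}$.

Put $b=(1/r-\varepsilon)/r$. The cube where all $d$ coordinates are within $b$ of $1/r$ lies in $T$. Let $D$ be its section $\theta^0_{11}=1/r$. The degree of $Q$ is at most $L$, and the coordinates of $\theta^\dagger$ are $O(k)$. Lagrange interpolation from an equally spaced grid in $D$, with $L+1$ points per coordinate, gives $|Q(\theta^\dagger)|\le k^{O(k)}\max_D|Q|$. Therefore

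$$\max_D|Q|\ge k^{-O(k)}.\tag{7}$$

*No law covers two of the $\pi_\lambda$.* Suppose that $\rho$ $\delta$-covers $\pi_\lambda$, with $\delta\le b^2$. Fix $\theta\in D$. Let $\varphi(z)$ be $V(\rho)-V(\pi_\lambda)$ at the point obtained by adding $z$ to the coordinate $\theta^0_{11}$. Then $\varphi\ge-\delta$ on $[-b,b]$, and $\varphi(0)\le0$ because $\pi_\lambda$ is greedy.

The polynomial $\varphi$ has degree at most $L+1$ and modulus at most $2(L+1)$ on $[-b,b]$. Markov's inequality for derivatives gives $|\varphi''|\le A:=2(L+1)^5/b^2$ there. Taylor's formula at $z=\pm\sqrt\delta$ now yields $|\varphi'(0)|\le(1+A/2)\sqrt\delta$.

If $\rho$ also $\delta$-covers $\pi_{\lambda'}$, then (6) gives $\max_D|Q|\le(2+A)\sqrt\delta$. This contradicts (7) when $\delta=1/N$ and $k=\lfloor c'\log N/\log\log N\rfloor$ with $c'>0$ small. For this $k$ and large $N$ we have $L<N$, and so $M(1/N)\ge2^{k^d}$. ∎

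Without updating, the set is far larger, even for the simplest stationary gain and a much coarser tolerance.

**Theorem 3 (No Compression without Learning).** *Fix $\mathcal X$, $\mathcal U$ and $\varepsilon$. Let $s=\infty$ and $g_q(x,u,y)=I_{y=1}$. There is a $c>0$ such that $M(c\sqrt N)\ge2^{c\sqrt N}$ for every large $N$.*

*Proof.* Let $R(p)$ be the row that gives probability $p$ to state $1$ and divides the rest equally. Fix a non-degenerate closed interval $I\subset(0,1)$ on which all entries of $R(p)$ are at least $\varepsilon$. Let $h=c_1/\sqrt N$, with $0<c_1\le1$. Choose $J\ge c_2\sqrt N$ points $p_j$, spaced $40/\sqrt N$ apart, with $[p_j,p_j+h]\subset I$.

For $a\in\{0,1\}$, let $\theta^{j,a}$ have rows $R(p_j+h)$ under control $a$ and $R(p_j)$ under the other controls. Write $E_{j,a}$ for expectation under $\theta^{j,a}$, and $Z_a$ for the number of times that $a$ is not applied. Then

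$$V_{\theta^{j,a}}=N(p_j+h)-hE_{j,a}Z_a.$$

Under any law, the relative entropy between the runs under $\theta^{j,0}$ and $\theta^{j,1}$ is $O(Nh^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$ if $c_1$ is small. Since $Z_0+Z_1\ge N$, every law satisfies

$$E_{j,0}Z_0+E_{j,1}Z_1\ge N/2.\tag{8}$$

For $\sigma\in\{0,1\}^J$, let $\pi_\sigma$ apply control $0$ for $\lfloor N/16\rfloor$ steps, find the $p_j$ nearest to the observed frequency of state $1$, and apply $\sigma_j$ from then on. Under $\theta^{j,a}$, this frequency has mean within $1/\sqrt N$ of $p_j$ and variance at most $5/N$. By Chebyshev's inequality, $j$ is misidentified with probability below $1/16$. So $\pi_\sigma$ satisfies $E_{j,\sigma_j}Z_{\sigma_j}\le N/8$ for every $j$.

Take $\delta=hN/9$. If one law $\delta$-covered both $\pi_\sigma$ and $\pi_{\sigma'}$, with $\sigma_j\ne\sigma'_j$, the left-hand side of (8) would be at most $N/4+2N/9<N/2$. Hence $M(\delta)\ge2^J$. ∎

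## 5 Teams of Programs

We now prepare the complexity results. Throughout this section, $s$ may be finite or infinite.

**Definition 3.** A *program* on registers $1,\dots,m$ is a finite layered directed graph with one initial node and rational gains on its edges. Every node before the last layer is *idle*, a *choice*, or a *test* of a register. An idle node has one outgoing edge. The others have two, labelled $0$ and $1$. The *width* is the largest size of a layer. A *strategy* selects the label at each choice as a function of the earlier labels.

Given $t\in[0,1]^m$, draw independent $p_i\sim\mathrm{Beta}(st_i,s(1-t_i))$, with $p_i=t_i$ if $s=\infty$ or $t_i\in\{0,1\}$. Given $p$, each test of register $i$ independently returns label $1$ with probability $p_i$. Let $v_t(\alpha)$ be the expected gain of the strategy $\alpha$. We have

$$Ep_i=t_i,\qquad E\,p_i(1-p_i)=\kappa t_i(1-t_i),\tag{9}$$

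where $\kappa=s/(s+1)$, and $\kappa=1$ if $s=\infty$.

A *team* is a list of programs. A strategy for a team consists of one strategy for each program, and its value is the sum of their values. Thus no member sees what another observes.

In the next proposition, gains are not yet scaled to $[-1,1]$.

**Proposition 1 (Simulation).** *Let $\mathcal A_0$ and $\mathcal A_1$ be teams of programs of width at most $W$ on $m$ registers, and let $\eta\in(0,1]$ be rational. In polynomial time one can construct a system with $O(W+m)$ states and controls $\{0,1\}$, and a number $\varepsilon_0>0$, as follows. Each law $\pi\in\Pi^u$ determines a strategy $\hat\pi$ of $\mathcal A_u$. Certain laws are called legal, and every strategy comes from a legal law. For all $\varepsilon\in[0,\varepsilon_0]$:*

*(i) Every law can be made legal without changing its first control or its strategy, and without lowering any $V_\theta$.*

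*(ii) For every $\theta\in T$ there is a $t$ such that $V_\theta(\pi)\le v_t(\hat\pi)+\eta$ for all legal $\pi\in\Pi^1$, and $V_\theta(\rho)\ge v_t(\hat\rho)-\eta$ for all legal $\rho\in\Pi^0$.*

*(iii) For every $t$ there is a $\theta\in T$ such that $|V_\theta(\pi)-v_t(\hat\pi)|\le\eta$ for all legal $\pi$.*

*The absolute gains and $1/\varepsilon_0$ are bounded by a polynomial in $1/\eta$, the size of the teams and their largest absolute gain.*

There are two obstacles. A single run must represent a whole team, and $T$ contains priors under which the system does not follow any wiring that we intend. We arrange that every such prior favours control $0$.

*Proof.* **Step 1: one program for both teams.** Pad the teams to a common length $J$. Add a register $0$ and put $\tau=1/(J+1)$. The composite program starts with a choice of $u\in\{0,1\}$, leading to two disjoint *sides*.

Side $u$ tests register $0$ until label $1$ appears, at most $J$ times. If this happens at the $j$-th test, it runs the $j$-th program of $\mathcal A_u$, with gains divided by $\omega_j(\tau)$. Here

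$$\omega_j(t_0)=E\,p_0(1-p_0)^{j-1}=t_0\prod_{l=0}^{j-2}\frac{s(1-t_0)+l}{s+l+1},$$

and each fraction is read as $1-t_0$ if $s=\infty$. Every run ends with two further tests of register $0$. If their labels are $z_1,z_2$, it gains

$$(-1)^uK\big((1-2\tau)z_1-z_1(1-z_2)/\kappa+\tau^2\big),$$

where $K$ is chosen below. By (9), this has expectation $(-1)^uK(t_0-\tau)^2$. We place the programs in successive layers and bypass them with idle nodes, so the width is at most $W'=2W+4$.

Only one label sequence leads to the start of each program. The strategies of side $u$ are therefore exactly the strategies $\alpha=(\alpha_j)$ of $\mathcal A_u$. Their values in the composite program are

$$\sum_j\frac{\omega_j(t_0)}{\omega_j(\tau)}v_t(\alpha_j)+(-1)^uK(t_0-\tau)^2.\tag{10}$$

Each $\omega_j$ is $J$-Lipschitz. Also $\omega_j(\tau)\ge\tau(1-\tau)^J\kappa/J\ge\kappa/(6J^2)$. Let $G_0\ge1$ bound the absolute total gain of each given program, and put $\Lambda=6J^4G_0/\kappa$. The sum in (10) is within $\Lambda|t_0-\tau|$ of $v_t(\alpha)$.

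Take $K=\Lambda^2/(4\eta)$. Then (10) is at least $v_t(\alpha)-\eta$ on side $0$, at most $v_t(\alpha)+\eta$ on side $1$, and equal to $v_t(\alpha)$ when $t_0=\tau$.

**Step 2: the intended wiring.** Take $2W'$ *node states*. One half represents the nodes of the even layers, and the other half those of the odd layers. These states and two further states $o_0,o_1$ are the *resting states*. Add *line states* $b_1,\dots,b_L$, where $L=2W'+m+1$. Assign to each node state and to each register its own line state, called its *exit*. The intended transitions are these.

- In a resting state, control $0$ stays and control $1$ leads to $b_1$.
- In $b_l$, control $0$ leads to $b_{\min(l+1,L)}$.
- In the exit of a node state, control $1$ leads to that state.
- In the exit of a register, control $1$ leads to $o_0$ or $o_1$.

Any other transition is a *fault*.

A *trip* from a resting state $x$ through the exit $b_l$ occupies times $q,\dots,q+L$. It prescribes control $1$ at the time–state pairs $(q,x)$ and $(q+l,b_l)$, and control $0$ at all other pairs in this period. We schedule trips consecutively, layer by layer and node by node.

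- An idle node gets one trip, to its successor.
- A test gets three trips: through the exit of its register, from $o_0$ to its $0$-successor, and from $o_1$ to its $1$-successor.
- A choice gets two trips: to its $1$-successor, and then to its $0$-successor. At the first step of the first trip, both controls are permitted in the state of this node.

The gain of an edge is paid for starting the corresponding trip to its head. The initial state represents the initial node, and $N$ is the length of the schedule.

A law is *legal* if it always obeys the prescriptions. Legal runs without faults correspond bijectively to runs of the composite program, and the first control selects the side. We define $\hat\pi$ by reading off the controls that $\pi$ assigns at the choices on these runs. Every strategy arises from a legal law in this way.

**Step 3: faults and illegal controls.** For $q\ge1$, give the pair $(q,x)$ the sign $+1$ if some legal fault-free run with first control $0$ visits it, and the sign $-1$ otherwise. At time $0$, the sign is $(-1)^u$, where $u$ is the control applied. Along a legal fault-free run, the time and state determine the side, so the sign stays constant.

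Let $G\ge1$ be at least $N$ times the largest absolute edge gain of the composite program. A transition at time $q$ from sign $\sigma$ to sign $\sigma'$ receives the extra gain

$$\begin{cases}2G\sigma(N-q)&\text{if }\sigma'\ne\sigma,\\ 2G\sigma&\text{if }\sigma'=\sigma\text{ and the transition is a fault},\\ 0&\text{otherwise.}\end{cases}$$

Consider a run with first control $0$. An excursion to sign $-1$, entered at time $q$ and left at time $q'$, contributes at least

$$2G\big((N-q)-(q'-q-1)-(N-q')\big)=2G.$$

The same bound holds for an unfinished excursion, with $q'=N$. Outside excursions, a fault contributes $2G$ and other transitions contribute nothing. The edge gains sum to at least $-G$. So a legal run with first control $0$ and at least one fault gains at least $G$ in total. By symmetry, such a run with first control $1$ gains at most $-G$.

The gains defined so far have absolute total at most $G'=G+2GN^2$ on every run. Finally, charge $2G'$ for each illegal control. Then no illegal run gains more than any legal run. Replacing the illegal controls of a law by legal ones proves (i), since the two laws act alike up to the first illegal control.

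**Step 4: comparing values.** Given $\theta$, let $t_i$ be its entry for the transition to $o_1$ from the exit of register $i$ under control $1$, for $0\le i\le m$. The corresponding entries $p_i$ of the random transition matrix are independent and have the distributions specified after Definition 3.

Couple the system under a legal law with the composite program. The program copies the outcomes of the system up to and including the first fault, reading any outcome of a test other than $o_1$ as label $0$. After that it uses fresh tests with the same $p$. Without a fault, the two gains coincide. With a fault, Step 3 shows that the system gains at least as much as the program on side $0$, and at most as much on side $1$. Together with Step 1, this proves (ii).

Given $t$, put $t_0=\tau$. Let $\theta^\circ$ be the fault-free wiring in which register $i$ leads to $o_1$ with probability $t_i$. Then $V_{\theta^\circ}(\pi)=v_t(\hat\pi)$ for legal $\pi$. The point $\theta=(1-r\varepsilon)\theta^\circ+\varepsilon$ lies in $T$. By (1), its one-step distributions are within $r\varepsilon$ of those of $\theta^\circ$ in total variation. Hence $|V_\theta(\pi)-V_{\theta^\circ}(\pi)|\le2G'Nr\varepsilon$. Taking $\varepsilon_0=\eta/(2G'Nr)$ proves (iii). The bounds on size follow from the formulas above. ∎

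With $\alpha$ ranging over the strategies of $\mathcal A_1$ and $\beta$ over those of $\mathcal A_0$, the proposition gives

$$\Big|\Delta(1)-\max_\alpha\min_\beta\max_t\big(v_t(\alpha)-v_t(\beta)\big)\Big|\le2\eta.\tag{11}$$

We can always scale the gains into $[-1,1]$ and lengthen the horizon by steps of zero gain. Suppose that the gains of the teams are polynomially bounded, that $\eta$ is constant, and that $|\Delta(1)|$ is bounded below by a positive constant. Then a polynomial lengthening achieves $\varepsilon_0\ge1/N$ and, after scaling, $|\Delta(1)|\ge1/N$. We call this *normalising*.

The following lemma lets us reason about $t\in\{0,1\}^m$ only.

**Lemma 1.** *Let a team consist of $R$ programs with non-negative gains, each testing each register at most once on any run. For every register, add a program that tests it twice and gains $R$ if the labels differ. This leaves the values on $\{0,1\}^m$ unchanged. If a strategy has value at least $1$ on $\{0,1\}^m$, then in the enlarged team it has value at least $1$ on $[0,1]^m$.*

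*Proof.* At a vertex, two tests of a register always agree. For general $t$, condition on $p$. Draw $R$ independent bit vectors with independent coordinates of means $p_i$, and let the $j$-th program read the $j$-th vector. If all vectors agree, the total gain is at least $1$. They disagree with probability at most $R\sum_i2p_i(1-p_i)$, which is the expected gain of the added programs. ∎

## 6 The Complexity of Optimality

An instance lists $\mathcal X$, $\mathcal U$, $x_0$, $\varepsilon$ and the gains for every time, with rational numbers in binary. The strength $s$ is fixed and may be infinite.

Call $\mathcal P$ a *refutable property* if it is a set of pairs $(z,f)$ of the following kind. Here $z$ is a string, $f:\{0,1\}^k\to\{0,1\}$ with $k$ a fixed polynomial in $|z|$, and non-membership is decidable in nondeterministic time $2^{\mathrm{poly}(|z|)}$. The class $\mathrm{NEXP}^{\mathrm{NP}}$, also written $\Sigma_2^{\mathrm{EXP}}$, consists of the languages $\{z:\exists f\ (z,f)\in\mathcal P\}$.

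We use the succinct form of the Cook–Levin construction [12, Chap. 20], leaving free the input cells that hold $f$. It gives a 3-CNF formula $\Phi_z$ in variables $Y(i)$, $i\in\{0,1\}^\ell$, with $k\le\ell=\mathrm{poly}(|z|)$. Its clauses are recognised by a circuit constructible in polynomial time. Moreover, $(z,f)\notin\mathcal P$ if and only if some satisfying assignment *extends* $f$, in the sense that $Y(i0^{\ell-k})=f(i)$ for all $i$.

**Theorem 4 (Universality of the Optimal Set).** *Let $\mathcal P$ be a refutable property. From $z$ one can construct in polynomial time a system with two controls and time-dependent gains, and a circuit mapping each $i\in\{0,1\}^k$ to a state sequence $h_i$, such that for every $\varepsilon\in[0,1/N]$*

$$\{\,i\mapsto\pi(h_i):\ \pi\in\Pi^1\text{ optimal}\,\}=\{\,f:\ (z,f)\in\mathcal P\,\}.$$

*Moreover, $\Delta(1)\ge1/N$ if this set is non-empty, and $\Delta(1)\le-1/N$ otherwise.*

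*Proof.* Consider tuples $(i_0,c_0,\dots,i_3,c_3)$, where $i_0\in\{0,1\}^k$, $i_1,i_2,i_3\in\{0,1\}^\ell$, and the $c_j$ are bits. Let $\Gamma$ be a circuit of fan-in at most two that accepts a tuple exactly when at least one of the following holds:

- $i_1=i_j$ and $c_1\ne c_j$, for $j=2$ or $j=3$;
- $i_1=i_00^{\ell-k}$ and $c_1\ne c_0$;
- $\Phi_z$ has the clause "$Y(i_1)\ne c_1$ or $Y(i_2)\ne c_2$ or $Y(i_3)\ne c_3$".

Given Boolean functions $Y_0,\dots,Y_3$, call a tuple a *violation* if $\Gamma$ accepts it and $Y_j(i_j)=c_j$ for all $j$. There is no violation if and only if $Y_1=Y_2=Y_3$ and this assignment extends $Y_0$ and satisfies $\Phi_z$.

Take one register for each input and each gate of $\Gamma$. Form a team from the following programs, all of bounded width.

- For $j=0,\dots,3$, the program $P_j$ tests the registers of $i_j$, chooses a bit, and then tests the register of $c_j$. It gains $1$ if the last two labels differ. Its strategies are the functions $Y_j$.
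- For each gate, a program tests the registers of the gate and its inputs, and gains $1$ if they are inconsistent.
- One program gains $1$ if the output register returns $0$.

Enlarge this team by Lemma 1, and call its value $\Sigma_t\ge0$. At a vertex $t$, the value is an integer. It is zero exactly when $t$ encodes a violation together with the correct gate values. So $\min_t\Sigma_t=0$ if there is a violation, and $\min_t\Sigma_t\ge1$ otherwise.

Let $\mathcal A_1$ consist of $P_0$ with its gains negated, followed by a program of constant gain $1/2$. Let $\mathcal A_0$ consist of all the other programs. Then

$$v_t(\alpha)-v_t(\beta)=\tfrac12-\Sigma_t.$$

Apply Proposition 1 with $\eta=1/8$. Let $h_i$ be the legal fault-free state sequence that reaches the choice of $P_0$ after reading $i$. The strategy of a law $\pi\in\Pi^1$ is then the function $f_\pi(i)=\pi(h_i)$.

Suppose $(z,f_\pi)\notin\mathcal P$. Then some $\beta$ leaves no violation. By (i) and (ii), a legal law with strategy $\beta$ exceeds $\pi$ by at least $1/4$ throughout $T$. So $\pi$ is not optimal.

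Suppose instead that $(z,f)\in\mathcal P$, and take a legal $\pi\in\Pi^1$ with $f_\pi=f$. Every $\beta$ leaves a violation. By (i) and (iii), $\pi$ exceeds each law in $\Pi^0$ by at least $1/4$ somewhere in $T$. Let $\pi'$ be an optimal law that equals or dominates $\pi$. Then $\pi'\in\Pi^1$.

If $f_{\pi'}(i)\ne f(i)$ for some $i$, take a vertex $t$ with $i_0=i$ and $c_0=f(i)$. There $v_t(\hat\pi)-v_t(\hat\pi')=1$. By (i) and (iii), $\pi$ exceeds $\pi'$ somewhere in $T$, a contradiction. Hence $f_{\pi'}=f$.

This proves the identity. It also shows that $\Delta(1)\ge1/4$ if the set is non-empty and $\Delta(1)\le-1/4$ otherwise. It remains to normalise. ∎

For example, having no circuit of size $2^{k/2}$ is a refutable property, and by counting it holds for some $f$ once $k$ is large. So there are systems of size $\mathrm{poly}(k)$ in which control $1$ is optimal, yet every optimal law starting with it needs circuits of size at least $2^{k/2}-\mathrm{poly}(k)$. This needs no complexity assumption.

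**Theorem 5 (Complexity of Optimality).** *For every fixed $s$, deciding whether a given control is optimal is $\mathrm{NEXP}^{\mathrm{NP}}$-complete. Hardness holds with two controls, with either $\varepsilon=1/N$ or $\varepsilon=0$, and under the promise $|\Delta(u)|\ge1/N$.*

*Proof.* Hardness follows from Theorem 4. For membership, describe a law by the numbers $a(n,x,u)\le r^N$ of state sequences that have table $n$, end in $x$, and are assigned control $u$. For tables with fewer than $N$ transitions, these numbers satisfy

$$\sum_ua(0,y,u)=I_{y=x_0},\qquad \sum_ua(n,y,u)=\sum_{x,u}a(n-e^u_{xy},x,u)\quad(n\ne0),$$

where terms with negative counts are omitted. Conversely, every solution in non-negative integers comes from a law, as one sees by assigning controls level by level. With $|n|$ the number of transitions in $n$, its value is

$$V_\theta(a)=\sum_{n,x,u}a(n,x,u)\sum_yw_\theta(n+e^u_{xy})\,g_{|n|}(x,u,y).$$

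So $u$ is optimal if and only if there is a solution $a$ with $a(0,x_0,u)=1$ such that, for every solution $a'$, some $\theta\in T$ satisfies $V_\theta(a)\ge V_\theta(a')$.

Solutions have at most exponential length. By [14], the real solvability of $j$ polynomial inequalities of degree at most $N$ in $d$ variables, with coefficients of bit length $b$, is decidable in time $\mathrm{poly}(b)\,(jN)^{O(d)}$. The last test therefore takes exponential time. ∎

Hardness beyond exponential time does not depend on laws being deterministic. Call $u$ *E-admissible* if, for some probability measure on $T$, a law maximising the average of $V_\theta$ starts with $u$. Admitting randomised laws does not change this notion.

**Proposition 2.** *For every fixed $s$, deciding whether a control is E-admissible is NEXP-hard, with two controls and with $\varepsilon$ zero or exponentially small.*

*Proof.* We reduce from satisfiability of a succinct 3-CNF formula $\Phi$ with variables indexed by $\{0,1\}^\ell$, which is NEXP-complete [12]. Modify the proof of Theorem 4 as follows. The inputs of $\Gamma$ are $i_0\in\{0,1\}^\ell$, a bit $c_0$, and a string $\zeta$ of $3\ell+3$ bits naming a possible clause. The circuit accepts if $\zeta$ is not a clause of $\Phi$, or if giving variable $i_0$ the value $c_0$ satisfies $\zeta$.

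Replace $P_1,P_2,P_3$ by one program $P$. For each register of $\zeta$ in turn, it chooses a bit and then tests the register. At the first mismatch it gains $1$ and idles to the end. A strategy $\beta$ thus names one string $\zeta^\beta$, and its value at a vertex is $I_{\zeta\ne\zeta^\beta}$. Put $\xi=2^{-3\ell-3}$, replace the constant $1/2$ by $1-\xi/2$, and take $\eta=\xi/8$.

Suppose $\Phi$ is unsatisfiable. Given $Y_0$, let $\zeta^\beta$ be a clause that $Y_0$ violates. Then $\Sigma_t\ge1$ at all vertices, and hence everywhere by Lemma 1. By (i) and (ii), every law in $\Pi^1$ is dominated, so control $1$ is not E-admissible.

Suppose $Y_0$ satisfies $\Phi$. Each string $\zeta$ then extends to a vertex at which all programs other than $P$ have value zero. The average of $\Sigma_t$ over these vertices is $1-\xi$, for every $\beta$. By (i) and (iii), there is a measure on $T$ under which a law in $\Pi^1$ exceeds every law in $\Pi^0$ by at least $\xi/4$. So control $1$ is E-admissible. ∎

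Finally we return to fixed systems. For a single prior, backward induction over tables then takes time polynomial in $N$. The next theorem shows that the algorithm of Theorem 1 needs both a tolerance and a finite $s$, unless all of $\Sigma_2^p$ can be solved in quasi-polynomial time.

**Theorem 6 (Fixed Systems).** *There is a fixed state set such that the following hold with two controls, the input being $\varepsilon$ and the time-dependent gains.*

*(a) For every fixed $s$, deciding whether a control is optimal is $\Sigma_2^p$-complete. Hardness holds with $\varepsilon$ zero or exponentially small.*

*(b) For $s=\infty$, the problem remains $\Sigma_2^p$-hard under the promise $|\Delta(u)|\ge1/N$, with $\varepsilon=1/N$ or $\varepsilon=0$.*

*Proof.* For fixed $\mathcal X$ and $\mathcal U$, the solutions in the proof of Theorem 5 have polynomial length and the final test takes polynomial time. This gives membership. Both reductions below use one register and width at most four, so Proposition 1 gives a fixed state set. We take $\eta=1/8$.

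(a) Given integer vectors $a,a'$ and an integer $c$, it is $\Sigma_2^p$-complete to decide whether some bit vector $x$ satisfies $a\cdot x+a'\cdot y\ne c$ for all bit vectors $y$ [2]. Write $z$ for the label of a test. For each $j$, the team $\mathcal A_0$ has a program that chooses $y_j$ and then gains $a'_jy_j(2z-1)$. Similarly, $\mathcal A_1$ has programs that choose $x_j$ and then gain $-a_jx_j(2z-1)$, and one more that gains $c(2z-1)-1/2$. Then

$$\max_t\big(v_t(\alpha)-v_t(\beta)\big)=|c-a\cdot x-a'\cdot y|-\tfrac12,$$

and (11) completes the reduction.

(b) Let $\Phi(x,y)$ be a CNF formula with clauses $0,\dots,k$, where $k\ge1$, and with $J$ variables in each of $x$ and $y$. Deciding $\exists x\forall y\,\neg\Phi(x,y)$ is $\Sigma_2^p$-complete [12].

For a variable $e$ and a bit $a$, let $\varphi_{e,a}(l/k)$ be $1$ if setting $e=a$ satisfies clause $l$, and $0$ otherwise. Interpolate linearly in between. Put $\psi(t)=2k\sum_{l=1}^{k-1}(t-l/k)_+$. Each function $f=\psi\pm\varphi_{e,a}$ is an affine function plus $\sum_lc_l(t-l/k)_+$, with $0\le c_l\le4k$.

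Represent $f$ by the following program of width two. It makes $R=(16Jk^2)^2$ tests, the first of which pays the affine part in expectation. Then, for each $l$, it offers the choice of a further test with gain $c_l(z-l/k)$. As $s=\infty$, the labels are independent with mean $t$, so no strategy has value above $f(t)$. Let $\bar t$ be the frequency of label $1$ in the first $R$ tests. Accepting exactly when $\bar t>l/k$ loses at most $\sum_lc_lE|\bar t-t|\le1/(8J)$.

For each variable $e$ of $y$, give $\mathcal A_0$ a program that chooses $a$ and then represents $\psi+\varphi_{e,a}$. For each variable $e$ of $x$, give $\mathcal A_1$ a program that chooses $a$ and then represents $\psi-\varphi_{e,a}$. Add a constant gain $1/2$ to $\mathcal A_1$.

The copies of $\psi$ cancel. Up to an error of $1/8$, the max–min–max in (11) is therefore

$$\max_x\min_y\max_t\Big(\tfrac12-\sum_e\varphi_{e,a_e}(t)\Big),$$

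where $a_e$ is the value of $e$ in $(x,y)$. The innermost maximum is attained at some $t=l/k$. It equals $1/2$ if $\Phi(x,y)$ is false, and is at most $-1/2$ otherwise. By (11), $\Delta(1)\ge1/8$ for yes-instances and $\Delta(1)\le-1/8$ for no-instances. All gains are polynomially bounded, so we can normalise. ∎

## 7 Discussion and Conclusions

The expectation in [17] that learning keeps the optimal set small is correct in a quantitative sense. For a fixed system at tolerance $1/N$, Dirichlet updating gives a quasi-polynomial cover and a quasi-polynomial algorithm. The set-based model has no such cover in general. Nor can its margins be approximated in quasi-polynomial time, uniformly in $\varepsilon$, unless all of $\Sigma_2^p$ can be solved in that time.

For general systems the set can be extremely complicated. It can encode any refutable property of an exponentially long string, and finding its first controls is $\mathrm{NEXP}^{\mathrm{NP}}$-complete. Executing a single optimal law is much easier: polynomial space suffices to follow a maximiser of $V_\theta$ for the uniform $\theta$.

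Three questions remain open. The worst-case power of $\log N$ in $\log M(1/N)$ lies between $d$ and $d+1$, and we have not determined it. Theorem 2 uses time-dependent gains and a shrinking tolerance, so it does not decide stabilisation for stationary gains at a fixed tolerance. Finally, our hardness results use time-dependent gains and small $\varepsilon$, and we do not know whether either can be dispensed with.
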